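# A Short Proof of Zero-Violation Regret for Cooperative Markov Games with Coupled Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Shi proved that their algorithm SAFE-CMG-UCB, with high probability, violates no constraint and has regret bounded by estimation terms plus the cost of episodes in which an optimal action is uncertified. We give a simpler, self-contained proof with the same algorithm, assumptions, failure probability, and constants. The Bellman residuals of an episode of length $H$ are collected into one random variable, which lies in $[0,H^2]$ and has conditional mean at most $H$. These two facts and Markov's inequality give exactly the published sampling term. The proof needs no optimism induction, value-error recursion, stepwise martingale, or Azuma–Hoeffding inequality. A short refinement removes the sampling term from the bound.

## 1 Introduction

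A fleet of vehicles must avoid collisions while it is still learning which joint maneuvers cause them. Liu and Shi [1] model such tasks as cooperative Markov games with unknown constraints on the actions of groups of agents. Their algorithm plans optimistically among the joint actions that it can certify as safe. Their main result [1, Theorem 5.2] guarantees zero violation together with an explicit regret bound.

The original proof follows the learner's value error one step at a time. Backward induction gives optimism for the comparator and then for the executed protocol. The error is expanded along the observed trajectory, truncated so that it is controlled on every history, and organized into a martingale with one increment per step. How much of this construction does the theorem need?

We show that it can be replaced by one random variable per episode, the sum $W$ of the Bellman residuals along the trajectory. At first sight this loses too much. The range bound for $W$ is $H^2$, so Hoeffding's inequality over $K$ episodes gives a deviation of order $H^2\sqrt K$, whereas the theorem has $H^{3/2}\sqrt K$. However, $W$ is nonnegative, and its mean telescopes to a difference of two values. Hence

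$$\mathbb E W^2\le H^2\,\mathbb E W\le H^3 .$$

The regret bound needs only the lower tail of $W$, and the second moment controls the lower tail of a nonnegative variable. This recovers the required term with its exact constant.

Appendix A contains the complete proof, including the regression confidence bound that [1] cites. The only martingale theorem we quote is Ville's maximal inequality.

## 2 Related Work

**Optimistic regret analysis.** To our knowledge, [1, Appendix C] is the only earlier proof of the theorem. It follows the stepwise pattern used for value-targeted regression [2]. The telescoping identity we use is the standard Bellman residual decomposition [3, 4]. The closest general argument is that of Cai et al. [5], who also use the sign of the residual under the comparator and its size under the learner. They pass to observed trajectories through a stepwise martingale. Neu and Pike-Burke [6] derive optimism from duality and obtain a sampling term of the same form as in [1].

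**Second moments of nonnegative sums.** Our lower-tail calculation is the one in Maurer [7]. Chen, Luo, and Wei [8] bound the second moment of an episode's cost through its cost-to-go, and Proposition 5.5 applies their argument to residuals. Variance-sensitive regret analyses such as [9] exploit related bounds through Freedman's inequality. Our contribution is the observation that the cruder estimate $W^2\le H^2W$ already proves the theorem of [1] in full.

**Regression and certification.** The confidence radii come from Abbasi-Yadkori et al. [10]. We derive them by likelihood mixing, following Flynn et al. [11] and Kirschner et al. [12]. Lemma A.2 is the elliptical potential lemma [10, 13]. The deductions of safety from confidence, and of the certification count from margin and coverage, are those of [1] in condensed form.

## 3 Problem Formulation

**Notation.** We use $[n]=\{1,\dots,n\}$, $\|x\|_M^2=x^\top Mx$, and $v(\rho)=\sum_s\rho(s)v(s)$. Sections 3 and 4 restate the model and algorithm of [1].

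### 3.1 Dynamics, protocols, and safety

A team has a finite state space $\mathcal S$ and a finite joint-action space $\mathcal A$. It plays $K$ episodes of $H$ steps, and $T=KH$. Every episode starts from a fresh draw from $\rho$. At step $h$, the pair $z=(s,\mathbf a)$ earns mean reward $r_h(z)\in[0,1]$, and the next state has law $P_h(\cdot\mid z)$. The pair is safe if $g_{\ell,h}(z)\le0$ for all $\ell\in[m]$. Constraint $\ell$ depends only on the tuple $z_\ell$ of states and actions of a known group of agents.

The communication restrictions determine a class $\mathfrak P$ of deterministic Markov protocols. A protocol $\Pi$ induces maps $\Pi_h:\mathcal S\to\mathcal A$, and $V_h^\Pi(s)$ is its expected reward from state $s$ at step $h$ onward. The comparator $\Pi^\star$ maximizes $V_1^\Pi(\rho)$ among protocols whose trajectories from $\rho$ are almost surely safe. In episode $k$, the learner uses its history $\mathcal H_{k-1}$ to choose $\Pi^k$ and visits the pairs $z_h^k=(s_h^k,\mathbf a_h^k)$. Define

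$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[V_1^{\Pi^\star}(\rho)-V_1^{\Pi^k}(\rho)\big],\qquad \mathrm{Viol}(K)=\sum_{k,h,\ell}\max\{g_{\ell,h}(z_h^k),0\}.$$

### 3.2 Statistical model and assumptions

**Assumption 3.1 (Linear model and feedback).** For known features and unknown parameters,

$$r_h=\sum_{e=1}^F\langle\phi^r_{e,h},\theta^r_{e,h}\rangle,\qquad g_{\ell,h}=\langle\phi^g_{\ell,h},\theta^g_{\ell,h}\rangle,\qquad P_hV=\langle\psi_h^V,\theta_h^P\rangle\quad\text{for all }V:\mathcal S\to\mathbb R,$$

where $P_hV(z)=\sum_{s'}P_h(s'\mid z)V(s')$. Reward and constraint features have norm at most one, and $\|\psi_h^V(z)\|_2\le\|V\|_\infty$. The three kinds of parameters have norms at most $B_r,B_g,B_P$. Each step reveals the next state and measures every reward factor and constraint. The learner may also receive safely obtained auxiliary measurements of $\langle x,\theta^g_{\ell,h}\rangle$, with predictable $x$ and $\|x\|_2\le1$. Given its feature and the past, each measurement noise satisfies $\mathbb Ee^{u\varepsilon}\le e^{u^2R^2/2}$ for all $u\in\mathbb R$, with $R=R_r$ for rewards and $R=R_g$ for constraints.

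The feature dimensions are $d_{r,e},d_g,d_P\ge1$, and $D_r=\sum_ed_{r,e}$. Each pair $(\ell,h)$ receives at most $n_g$ measurements in total.

**Assumption 3.2 (Initial safety information).** A known protocol in $\mathfrak P$ supplies a safe fallback action $\mathbf a_h^0(s)$ for every $h$ and $s$. The learner also knows sets $\mathcal Z^0_{\ell,h}$, possibly empty, of local tuples on which $g_{\ell,h}\le0$.

**Assumption 3.3 (Exact planning).** In each episode, the planner returns the values (3) and a protocol $\Pi^k\in\mathfrak P$ that maximizes $\widetilde Q_{k,h}(s,\cdot)$ over $\widehat{\mathcal A}_{k,h}(s)$ for every $h$ and $s$.

## 4 Safe Learning Algorithm

### 4.1 Regressions and confidence bounds

SAFE-CMG-UCB runs $H(F+m+1)$ ridge regressions. At each step there is one for every reward factor, one for every constraint, and one for the transition. In episode $k$, their feature maps $\phi_k$ are respectively $\phi^r_{e,h}$, $\phi^g_{\ell,h}$, and $\psi_h^{V_{k,h+1}}/H$, with $V_{k,h+1}$ defined in (3).

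Episode $k$ adds a sample with feature $\phi_k(z_h^k)$ to each step-$h$ regression. For rewards and constraints, the response is the measurement. For transitions it is $V_{k,h+1}(s^k_{h+1})/H$, and the noise parameter is $R_P=1$. Constraint regressions also include the auxiliary measurements.

Let $\alpha=\delta/[2H(F+m+1)]$ for $\delta\in(0,1)$. Consider a regression with parameter $\theta$, norm bound $B$, and noise parameter $R$. Summing over its samples $(x_t,Y_t)$ available before episode $k$, set

$$\Lambda_k=I+\sum_tx_tx_t^\top,\qquad \widehat\theta_k=\Lambda_k^{-1}\sum_tx_tY_t,\qquad \beta_k=B+R\sqrt{\log\det\Lambda_k+2\log(1/\alpha)}.$$

Its half-width and upper confidence bound are

$$w_k(z)=\beta_k\|\phi_k(z)\|_{\Lambda_k^{-1}},\qquad U_k(z)=\langle\phi_k(z),\widehat\theta_k\rangle+w_k(z).\tag{1}$$

Labels such as $U^g_{k,\ell,h}$ identify a particular regression. Let $\mathcal E_k$ be the event that $\|\widehat\theta_k-\theta\|_{\Lambda_k}\le\beta_k$ in every regression. This event is determined by $\mathcal H_{k-1}$. The confidence event is $\mathcal E=\bigcap_{k\le K}\mathcal E_k$.

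### 4.2 Candidate actions and optimistic values

The candidate set $\widehat{\mathcal A}_{k,h}(s)$ consists of $\mathbf a_h^0(s)$ and all $\mathbf a$ for which $z=(s,\mathbf a)$ satisfies, for each $\ell$, either $z_\ell\in\mathcal Z^0_{\ell,h}$ or $U^g_{k,\ell,h}(z)\le0$. The optimistic score and its total bonus are

$$\widetilde Q_{k,h}=\sum_eU^r_{k,e,h}+HU^P_{k,h},\qquad b_{k,h}=\sum_ew^r_{k,e,h}+Hw^P_{k,h}.\tag{2}$$

Starting from $V_{k,H+1}=0$, the planner computes

$$V_{k,h}(s)=\max_{\mathbf a\in\widehat{\mathcal A}_{k,h}(s)}Q_{k,h}(s,\mathbf a),\qquad Q_{k,h}=\mathrm{clip}_{[0,H-h+1]}\widetilde Q_{k,h},\tag{3}$$

where clipping is projection onto the interval. Because clipping is monotone, $\Pi^k_h(s)$ attains this maximum.

## 5 Theoretical Guarantees

Statements 5.1–5.4 are due to Liu and Shi and keep their numbering from [1].

**Theorem 5.1 (Zero violation).** *Suppose Assumptions 3.1 and 3.2 hold and every executed action is a candidate. Then $\mathrm{Viol}(K)=0$ with probability at least $1-\delta$.*

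The proof is in Appendix A.2. For the regret bound, let $\beta^r,\beta^g,\beta^P$ be the largest radii of each kind over the first $K$ episodes. Let $\mathcal X_h^\star$ be the set of pairs that $\Pi^\star$ visits with positive probability at step $h$. Put $\chi_k=1$ if $\mathbf a\notin\widehat{\mathcal A}_{k,h}(s)$ for some $h$ and $(s,\mathbf a)\in\mathcal X_h^\star$, and $\chi_k=0$ otherwise. Let $B_K=\sum_k\chi_k$.

**Theorem 5.2 (Regret with a certification term).** *Under Assumptions 3.1–3.3, with probability at least $1-\delta$, we have both $\mathrm{Viol}(K)=0$ and*

$$\begin{aligned}\mathrm{Reg}(K)\le{}&2\beta^r\sqrt{2FHD_rT\log(1+K)}+2H\beta^P\sqrt{2Hd_PT\log(1+K/d_P)}\\&+HB_K+H\sqrt{2T\log(2/\delta)}.\end{aligned}\tag{4}$$

*Proof sketch.* The regret of episode $k$ is at most $H\chi_k$ plus the conditional mean of its residual sum $W_k$. Since $W_k\ge0$ has conditional second moment at most $H^3$, replacing these means by the realized sums costs the last term of (4). Each realized residual is at most twice its bonus. Appendix A.3 gives the details.

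**Assumption 5.3 (Margin and coverage).** For some $\Delta_{\rm safe}>0$, we have $g_{\ell,h}(z)\le-\Delta_{\rm safe}$ whenever $z=(s,\mathbf a)\in\mathcal X_h^\star$, $\mathbf a\ne\mathbf a_h^0(s)$, and $z_\ell\notin\mathcal Z^0_{\ell,h}$. On $\mathcal E$, each episode with $\chi_k=1$ has a witness $(h,\ell,z)$, where $z=(s,\mathbf a)\in\mathcal X^\star_h$ and

$$\mathbf a\notin\widehat{\mathcal A}_{k,h}(s),\quad z_\ell\notin\mathcal Z^0_{\ell,h},\quad U^g_{k,\ell,h}(z)>0,\quad \Lambda^g_{k+1,\ell,h}\succeq\Lambda^g_{k,\ell,h}+\phi^g_{\ell,h}(z)\phi^g_{\ell,h}(z)^\top.$$

**Corollary 5.4 (Sublinear regret).** *If Assumption 5.3 also holds, then on the event of Theorem 5.2,*

$$B_K\le8Hmd_g(\beta^g/\Delta_{\rm safe})^2\log(1+n_g/d_g).$$

*In particular, if $n_g$ is polynomial in $K$ and the other parameters are fixed, then $\mathrm{Reg}(K)=O(\sqrt K\log K)$.*

*Proof sketch.* The potential lemma that sums the bonuses also sums the widths of the witnesses. See Appendix A.4.

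A finer second-moment estimate gives a slightly stronger theorem, although it does not change the order of the bound.

**Proposition 5.5 (Removal of the sampling term).** *Theorem 5.2 remains true when the last term of (4) is deleted.*

The proof is in Appendix A.5. None of the preceding results depends on it.

### 5.1 Comparison with the original proof

| Task | Liu and Shi [1, Appendix C] | Appendix A |
|---|---|---|
| Compare values | Two backward inductions (Lemma C.3) and a value-error recursion (their (54)) | One telescoping sum, (8) |
| Represent sampling error | Positive parts of value errors, and $KH$ martingale differences of two kinds (their (55)) | One variable per episode, (9) |
| Bound sampling error | Azuma–Hoeffding inequality, cited | $W_k^2\le H^2W_k$ and Markov's inequality |
| Sum confidence widths | Two determinant arguments (Lemmas C.5 and C.7) | One lemma |
| Obtain confidence | Self-normalized inequality, cited | Proved by one Gaussian integral |

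The first three rows are the substantive simplification. The last two use known arguments to make the proof self-contained.

## 6 Conclusion

The regret guarantee for SAFE-CMG-UCB rests on three properties of its Bellman residuals. They are nonnegative on candidate actions, they are small on executed actions, and their expected sum telescopes. Together these give both the comparison with the optimal protocol and the control of sampling error.

The argument uses pointwise nonnegativity of the residuals. Is there an equally short analysis for randomized exploration, where the residuals can have either sign?

## A Proofs of the Safety and Regret Guarantees

### A.1 Two Regression Lemmas

Ville's inequality [14] states that a nonnegative supermartingale with constant initial value $M_0>0$ satisfies $\mathbb P(\sup_tM_t\ge M_0/\alpha)\le\alpha$.

**Lemma A.1 (Confidence).** *We have $\mathbb P(\mathcal E)\ge1-\delta/2$. On $\mathcal E_k$, every regression satisfies*

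$$0\le U_k(z)-\langle\phi_k(z),\theta\rangle\le2w_k(z)\qquad\text{for all }z.\tag{5}$$

*Proof.* Inequality (5) follows from (1) and Cauchy–Schwarz. By a union bound, it remains to show that each regression fails with probability at most $\alpha$.

Fix a regression and list its samples in order, padding with zero samples after the last. The noise $\varepsilon_t=Y_t-\langle x_t,\theta\rangle$ is conditionally $R$-sub-Gaussian. For rewards and constraints this is assumed. For transitions, $V_{k,h+1}$ is fixed before the episode and takes values in $[0,H]$. Thus $\varepsilon_t$ is centered and lies in $[-1,1]$, and convexity gives $\mathbb Ee^{u\varepsilon_t}\le\cosh u\le e^{u^2/2}$ conditionally on the past.

Write $\Lambda_{(t)}$ and $\widehat\theta_{(t)}$ for the design and estimate after $t$ samples. Completing the square in the ridge loss gives

$$J_t(v):=\|v\|_2^2+\sum_{i\le t}(Y_i-\langle x_i,v\rangle)^2=J_t(\widehat\theta_{(t)})+\|v-\widehat\theta_{(t)}\|^2_{\Lambda_{(t)}}.$$

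If $R=0$, the noise vanishes and $\|\theta-\widehat\theta_{(t)}\|^2_{\Lambda_{(t)}}\le J_t(\theta)\le B^2$, as required.

Suppose $R>0$. For fixed $v$, sample $t$ increases $J(\theta)-J(v)$ by $2c_t\varepsilon_t-c_t^2$, where $c_t=\langle x_t,v-\theta\rangle$. The sub-Gaussian bound with $u=c_t/R^2$ shows that $\exp\{[J_t(\theta)-J_t(v)]/(2R^2)\}$ is a supermartingale. By Tonelli's theorem, so is

$$M_t=\int_{\mathbb R^d}\exp\Big\{\frac{J_t(\theta)-J_t(v)}{2R^2}\Big\}\frac{dv}{(2\pi R^2)^{d/2}}=\frac{\exp\{\|\theta-\widehat\theta_{(t)}\|^2_{\Lambda_{(t)}}/(2R^2)\}}{\sqrt{\det\Lambda_{(t)}}}.$$

Since $M_0\le e^{B^2/(2R^2)}$, Ville's inequality gives, with probability at least $1-\alpha$ and for all $t$,

$$\|\theta-\widehat\theta_{(t)}\|^2_{\Lambda_{(t)}}\le B^2+R^2\big(\log\det\Lambda_{(t)}+2\log(1/\alpha)\big).$$

Take square roots and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. □

**Lemma A.2 (Potential).** *Let $x_1,\dots,x_K\in\mathbb R^d$ have norm at most one. If $\Lambda_1\succeq I$, $\Lambda_{k+1}\succeq\Lambda_k+x_kx_k^\top$ for all $k$, and $\operatorname{tr}\Lambda_{K+1}\le d+n$, then*

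$$\sum_{k=1}^K\|x_k\|^2_{\Lambda_k^{-1}}\le2\log\det\Lambda_{K+1}\le2d\log(1+n/d).$$

*Proof.* The number $u_k=\|x_k\|^2_{\Lambda_k^{-1}}$ lies in $[0,1]$, so

$$\det\Lambda_{k+1}\ge\det(\Lambda_k+x_kx_k^\top)=(1+u_k)\det\Lambda_k\ge e^{u_k/2}\det\Lambda_k.$$

Multiplying over $k$ gives the first inequality. The second is the arithmetic–geometric mean inequality for the eigenvalues. □

### A.2 Proof of Theorem 5.1 (Zero Violation)

On $\mathcal E$, inequality (5) gives $g_{\ell,h}\le U^g_{k,\ell,h}$. Together with Assumption 3.2, this makes every candidate safe. □

### A.3 Proof of Theorem 5.2 (Regret Bound)

**Residuals.** Define the Bellman target and residual

$$y_{k,h}=r_h+P_hV_{k,h+1},\qquad \xi_{k,h}(s,\mathbf a)=V_{k,h}(s)-y_{k,h}(s,\mathbf a).$$

On $\mathcal E_k$, equations (2) and (5) give $y_{k,h}\le\widetilde Q_{k,h}\le y_{k,h}+2b_{k,h}$. The clipping interval contains $y_{k,h}$, so $Q_{k,h}$ obeys the same bounds. By (3), on $\mathcal E_k$,

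$$\xi_{k,h}\ge0\quad\text{at every candidate action},\tag{6}$$

$$\xi_{k,h}\le\min\{H,\,2b_{k,h}\}\quad\text{at the action chosen by }\Pi^k.\tag{7}$$

Hold the episode-$k$ functions fixed and draw a trajectory $(z_h)$ from any protocol $\Pi$. Since $\mathbb E_\Pi P_hV_{k,h+1}(z_h)=\mathbb E_\Pi V_{k,h+1}(s_{h+1})$, the value terms telescope:

$$\mathbb E_\Pi\sum_{h=1}^H\xi_{k,h}(z_h)=V_{k,1}(\rho)-V_1^\Pi(\rho).\tag{8}$$

**One variable per episode.** Let

$$W_k=\mathbf 1_{\mathcal E_k}\sum_{h=1}^H\xi_{k,h}(z_h^k),\qquad \mu_k=\mathbb E[W_k\mid\mathcal H_{k-1}]=\mathbf 1_{\mathcal E_k}\big[V_{k,1}(\rho)-V_1^{\Pi^k}(\rho)\big].\tag{9}$$

The last equality is (8) for $\Pi^k$, because $\mathcal E_k$ is determined by $\mathcal H_{k-1}$. By (6), (7), and (9), we always have $0\le W_k\le H^2$ and $\mu_k\le H$. Therefore

$$\mathbb E[W_k^2\mid\mathcal H_{k-1}]\le\sigma^2:=H^3.\tag{10}$$

For $\lambda>0$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ yields

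$$\mathbb E[e^{-\lambda W_k}\mid\mathcal H_{k-1}]\le1-\lambda\mu_k+\lambda^2\sigma^2/2\le e^{-\lambda\mu_k+\lambda^2\sigma^2/2}.$$

By the tower property, $\mathbb E\exp\{\lambda\sum_k(\mu_k-W_k)\}\le e^{K\lambda^2\sigma^2/2}$. Put $L=\log(2/\delta)$ and $\lambda=\sqrt{2L/(K\sigma^2)}$. Markov's inequality then gives, with probability at least $1-\delta/2$,

$$\sum_k\mu_k\le\sum_kW_k+\sqrt{2K\sigma^2L}.\tag{11}$$

**Summation.** With probability at least $1-\delta$, both $\mathcal E$ and (11) hold. Work on this event, on which $\mathrm{Viol}(K)=0$ by Appendix A.2. We claim that

$$V_1^{\Pi^\star}(\rho)\le V_{k,1}(\rho)+H\chi_k.$$

If $\chi_k=0$, the comparator plays only candidates, and the claim follows from (6) and (8) for $\Pi^\star$. If $\chi_k=1$, it holds because both values lie in $[0,H]$. Subtract $V_1^{\Pi^k}(\rho)$, sum over $k$, and apply (9), (11), and (7):

$$\mathrm{Reg}(K)\le HB_K+\sum_k\mu_k\le HB_K+2\sum_{k,h}b_{k,h}(z_h^k)+\sqrt{2K\sigma^2L}.\tag{12}$$

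In each reward or transition regression, episode $k$ adds exactly the feature $\phi_k(z_h^k)$ to the design. Lemma A.2 therefore applies with $n=K$. Cauchy–Schwarz over the $FT$ reward terms and the $T$ transition terms gives

$$\sum_{k,h}b_{k,h}(z_h^k)\le\beta^r\sqrt{FT\cdot2HD_r\log(1+K)}+H\beta^P\sqrt{T\cdot2Hd_P\log(1+K/d_P)}.\tag{13}$$

Since $\sqrt{2K\sigma^2L}=H\sqrt{2T\log(2/\delta)}$, substituting (13) into (12) gives (4). □

### A.4 Proof of Corollary 5.4 (Certification Count)

Work on $\mathcal E$, and choose one witness $(h,\ell,z)$ for each episode with $\chi_k=1$. Its action is not a candidate and hence is not the fallback, so the margin applies. By (5),

$$\Delta_{\rm safe}<U^g_{k,\ell,h}(z)-g_{\ell,h}(z)\le2\beta^g\|\phi^g_{\ell,h}(z)\|_{(\Lambda^g_{k,\ell,h})^{-1}}.$$

For each $(\ell,h)$, apply Lemma A.2 with $n=n_g$. Take $x_k$ to be the witness feature if the chosen witness of episode $k$ has these indices, and $x_k=0$ otherwise. Squaring the last display and summing gives

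$$B_K\Delta_{\rm safe}^2\le4(\beta^g)^2\cdot Hm\cdot2d_g\log(1+n_g/d_g).$$

When $n_g$ is polynomial in $K$, the determinant bound in Lemma A.2 makes every radius $O(\sqrt{\log K})$. Hence $B_K=O(\log^2K)$, and (4) is $O(\sqrt K\log K)$. □

### A.5 Proof of Proposition 5.5 (Removal of the Sampling Term)

Condition on a history in $\mathcal E_k$ and write $\xi_h=\xi_{k,h}(z_h^k)\ge0$. Telescoping as in (8), but from step $h$, gives

$$\mathbb E\Big[\sum_{t\ge h}\xi_t\,\Big|\,\mathcal H_{k-1},s_1^k,\dots,s_h^k\Big]=V_{k,h}(s_h^k)-V_h^{\Pi^k}(s_h^k)\le H.$$

Since $W_k^2\le2\sum_h\xi_h\sum_{t\ge h}\xi_t$, it follows that $\mathbb E[W_k^2\mid\mathcal H_{k-1}]\le2H\mu_k\le2H^2$. Outside $\mathcal E_k$ we have $W_k=0$. We may therefore take $\sigma^2=2H^2$ in (10)–(12), and the last term of (12) becomes $2H\sqrt{KL}$.

Write the transition term of (4) as $Hc$, where

$$c=2H\beta^P\sqrt{2Kd_P\log(1+K/d_P)}.$$

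The step-$H$ transition feature is zero because $V_{k,H+1}=0$. Summing over only the other $H-1$ steps in (13) shows that transitions contribute at most $(H-1)c$ to (12). Finally, $\beta^P\ge\sqrt{2\log(1/\alpha)}\ge\sqrt{2L}$, and Bernoulli's inequality gives $d_P\log(1+K/d_P)\ge\log2$. Thus $c\ge2H\sqrt{KL}$, so the transition and sampling contributions together are at most $Hc$. □
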